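# Optimal trade-off between prediction and correction steps in the inexact alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The inexact alternating direction method (ADM) for monotone variational inequalities with linear equality constraints solves a proximal subproblem up to a relative error $v\in(0,1)$, and then uses the error vector to correct the iterate. We determine what these corrections are worth. Suppose that the mapping is accessible only through $N$ inexact solves with fixed parameters, and that only $M<N$ of the error vectors may be inspected. Over all randomized methods, and in unrestricted dimension, the best worst-case expected restricted gap has the order
$$N^{-1}\big(N/(M+1)\big)^{(2/\pi)\arcsin v}.$$
For convex programs the exponent $(2/\pi)\arcsin v$ is exactly halved. In both cases the upper and lower bounds agree up to constants that depend only on $v$. The optimal method alternates a run of uncorrected predictions with one randomly sampled correction.

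**Keywords**—variational inequality problems, alternating direction method, relative error, correction step, optimal complexity

## I. INTRODUCTION

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex, let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and let $f:\mathcal X\to\mathbb R^n$ be continuous and monotone. We study the variational inequality of $f$ on $\{x\in\mathcal X\mid Ax=b\}$ in its multiplier form VI$(F,\mathcal U)$: find $u^*\in\mathcal U$ with
$$(u-u^*)^\top F(u^*)\ge0\qquad\forall u\in\mathcal U,\tag{1}$$
where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathbb R^m.$$

Fix $r,\beta>0$ and $v\in(0,1)$. From a point $(x,y)$, the inexact ADM of Sun and Liu [1] computes a *prediction* $(\tilde x,\tilde y)\in\mathcal U$ satisfying
$$\tilde y=y-\beta(A\tilde x-b),\tag{2}$$
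$$(x'-\tilde x)^\top\{f(\tilde x)-A^\top\tilde y+r(\tilde x-x)+\xi\}\ge0\qquad\forall x'\in\mathcal X,\tag{3}$$
$$\|\xi\|\le vr\|x-\tilde x\|.\tag{4}$$
They ask how an iteration built on such predictions can be made to converge. Their answer is the *correction*
$$x^+=\tilde x+\xi/r,\qquad y^+=\tilde y.\tag{5}$$

The two steps need different information. The prediction needs only a bound on the error, whereas the correction needs the error vector itself, which in general requires the exact value of $f(\tilde x)$. When $\tilde x$ comes from a simulation, a coarse model or a low-precision solver, that value may be expensive or unavailable. How many corrections are really necessary?

Earlier work either uses the error at every iteration or requires it to be small. Scheme (2)–(5) is a hybrid proximal extragradient method [2], so its ergodic gap is $O(1/N)$ [3]. The order $1/N$ is also the classical barrier for exact oracles [4,5]. The relative-error multiplier method of [6] likewise uses every error vector. If the correction is simply deleted, a constant tolerance can cause divergence [7]. Uncorrected methods have been analyzed with summable or decaying tolerances [8,9], and with bounded absolute errors, which give convergence to a neighborhood of the solution set [10]. For strongly monotone equations, the extragradient method tolerates unobserved relative errors only up to the order of the inverse square root of the condition number [11].

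We answer the question for every tolerance and every budget. Put
$$\gamma=\frac1\pi\arcsin v\in\Big(0,\frac12\Big).$$
Suppose that $f$ is accessible only through $N$ predictions and $M<N$ inspected error vectors. Theorems 3.1 and 4.1 show that, over randomized methods and in unrestricted dimension, the optimal worst-case expected gap on a ball of radius $R$ is
$$\Theta\Big(\frac{R^2}N\Big(\frac N{M+1}\Big)^{2\gamma}\Big)\ \text{ for monotone }f,\qquad\Theta\Big(\frac{R^2}N\Big(\frac N{M+1}\Big)^{\gamma}\Big)\ \text{ for convex programs}.\tag{6}$$
There are no logarithmic factors, and the constants depend only on $v$.

In particular, the rate $O(1/N)$ requires the correction of a fixed fraction of all steps. Convex programs are polynomially easier than monotone problems when corrections are scarce, although the two classes have the same order when every step is corrected. This advantage comes from a feature of [1]: the error is confined to the primal subproblem, while the multiplier update (2) is exact. Without any correction, convex programs are still solved faster than $N^{-1/2}$ for every $v<1$.

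Several of our tools are known. Lemma 2.1 is a Toeplitz form, with remainder, of Kato's inequality for fractional powers [12]. Lemma 3.2 uses multipliers of Zames–Falb type [13], which were applied to inexact gradient methods in [14,15]. The treatment of the sampled correction follows stochastic approximation [16,17]. The lower bounds combine chain examples, as in [4,5], with the fractional change of basis familiar from prediction theory [18] and a random-rotation argument similar to [19]. To our knowledge, the trade-off (6) and the separation between the two classes are new.

Section II fixes the model and proves two matrix estimates. Section III gives the method and its convergence analysis. Section IV constructs the worst-case examples, and Section V concludes.

## II. PRELIMINARIES

Let $\|u\|_G^2=r\|x\|^2+\|y\|^2/\beta$. Given a starting point $u_0=(x_0,y_0)$ and a radius $R$, the accuracy of $\hat u\in\mathcal U$ is measured by
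$$\operatorname{Gap}(\hat u)=\sup\{(\hat u-u)^\top F(u)\mid u\in\mathcal U,\ \|u-u_0\|_G\le R\}.$$

**Assumption**

(A1) The mapping $f$ is continuous and monotone on $\mathcal X$.

(A2) VI$(F,\mathcal U)$ has a solution $u^*$ with $\|u^*-u_0\|_G\le R/2$.

We call this the *monotone case*. In the *convex case* we also assume that $f=\nabla\theta$ for a differentiable convex function $\theta$. No Lipschitz constant is imposed.

A *solver* is a rule that assigns to each query $(x,y)\in\mathbb R^n\times\mathbb R^m$ a triple $(\tilde x,\tilde y,\xi)$ satisfying (2)–(4). It may depend on the problem and on all earlier requests. A prediction calls the solver and discloses only $(\tilde x,\tilde y)$. A correction discloses the vector $\xi$ of one earlier prediction.

An *$(N,M)$-method* knows $\mathcal X,A,b,r,\beta,v,u_0,R$ and which of the two cases holds. It learns about $f$ through at most $N$ predictions and $M$ corrections, and returns a point $\hat u\in\mathcal U$. It is otherwise arbitrary and may be randomized.

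Replacing $(x,y,f,\xi,A,b)$ by
$$(\sqrt r\,x,\ y/\sqrt\beta,\ f/\sqrt r,\ \xi/\sqrt r,\ \sqrt{\beta/r}\,A,\ \sqrt\beta\,b)$$
preserves the gap and reduces (2)–(4) to $r=\beta=1$. **We use this normalization from now on.** The letters $c,C$ denote positive constants depending only on $v$ (in Lemma 2.1, only on $\alpha$).

Fix an integer $T\ge1$, and let $\mathcal I=\{0,\dots,T-1\}$ and $\rho=1-1/T$. Let $Z$ be the $T\times T$ lower shift matrix, $\mathbf e_k$ the unit vectors and $\mathbf 1$ the all-ones vector. For $0<|\alpha|<1/2$, define by the binomial series
$$H_\alpha=(I-\rho Z)^\alpha,$$
and put
$$\Phi_\alpha=\tfrac12\big(H_\alpha^2+(H_\alpha^\top)^2\big)-\tfrac12\cos(\pi\alpha)\big(H_\alpha^\top H_\alpha+H_\alpha H_\alpha^\top\big).$$
The matrix $H_\alpha$ is unit lower triangular, and $H_\alpha^{-1}=H_{-\alpha}$.

We identify a real sequence $p\in\ell_2(\mathbb Z)$ with the function $\sum_kp_ke^{ikt}$ on $[-\pi,\pi]$, with measure $dt/2\pi$. Vectors in $\mathbb R^T$ are sequences supported in $\mathcal I$. The projection $\Pi$ sets the entries in $\mathcal I$ to zero. Put
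$$h(t)=(1-\rho e^{it})^\alpha=\sum_{j\ge0}h_je^{ijt},\qquad\delta(t)=|1-\rho e^{it}|,\qquad\eta=\operatorname{Re}(h/\bar h)-\cos\pi\alpha.$$
For $p\in\mathbb R^T$, the sequence $hp$ vanishes for $k<0$ and equals $H_\alpha p$ on $\mathcal I$. The sequence $\bar hp$ vanishes for $k\ge T$ and equals $H_\alpha^\top p$ on $\mathcal I$. Also,
$$T\delta\le1+T|t|,\qquad|1-e^{it}|\le2\delta.\tag{7}$$

**Lemma 2.1.** Let $0<|\alpha|<1/2$.

(i) $c\,\big(\delta+1/(T\delta)\big)\le\eta\le1$.

(ii) The matrix $\Phi_\alpha$ is positive definite. More precisely, for $p\in\mathbb R^T$,
$$p^\top\Phi_\alpha p=\|\sqrt\eta\,hp\|^2+\tfrac12\cos(\pi\alpha)\big(\|\Pi hp\|^2+\|\Pi\bar hp\|^2\big).\tag{8}$$

(iii) If $\alpha>0$ and $|\varphi(t)|\le T/(1+T|t|)$, then $\|h\varphi\|^2\le CT^{1-2\alpha}$. In particular, $\|H_\alpha^\top\mathbf 1\|^2\le CT^{1-2\alpha}$ for $\alpha>0$.

**Proof.** Let $\vartheta=|\arg(1-\rho e^{it})|<\pi/2$. Then $\eta=\cos2\alpha\vartheta-\cos\pi\alpha\le1$. Concavity in $\vartheta$ gives
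$$\eta\ge(1-\cos\pi\alpha)(1-2\vartheta/\pi)\ge c\cos\vartheta.$$
Since $2\cos\vartheta=\delta+(1-\rho^2)/\delta$ and $1-\rho^2\ge1/T$, part (i) follows.

The supports of $hp$ and $\bar hp$ meet only in $\mathcal I$. Hence Parseval's identity gives
$$\langle H_\alpha p,H_\alpha^\top p\rangle=\langle hp,\bar hp\rangle=\|\sqrt\eta\,hp\|^2+\cos(\pi\alpha)\|hp\|^2.\tag{9}$$
Moreover,
$$\|hp\|^2=\|H_\alpha p\|^2+\|\Pi hp\|^2=\|H_\alpha^\top p\|^2+\|\Pi\bar hp\|^2.$$
These identities give (8).

For (iii), (7) yields
$$\|h\varphi\|^2\le T^{2-2\alpha}\int_{\mathbb R}(1+T|t|)^{2\alpha-2}\,dt\le CT^{1-2\alpha}.$$
The last claim follows from $|\sum_{k\in\mathcal I}e^{ikt}|\le CT/(1+T|t|)$. ∎

In the rest of this section and in Section III we take
$$a=\tfrac12-\gamma,\qquad H=H_a,\qquad\Phi=\Phi_a,\qquad\psi=H^{-1}\mathbf e_0,$$
so that $\cos\pi a=v$. The weight $\eta$ is not bounded away from zero uniformly in $T$. Nevertheless, $\Phi$ controls the two linear functionals that we need.

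**Lemma 2.2.** We have $\|H^\top\psi\|\le1/v$, and for all $p\in\mathbb R^T$,
$$|\langle H^\top\psi,Hp-vH^\top p\rangle|\le C\sqrt{p^\top\Phi p},\qquad|\langle H^\top\mathbf 1,Hp-vH^\top p\rangle|\le CT^\gamma\sqrt{p^\top\Phi p}.$$

**Proof.** Normalize $p^\top\Phi p=1$, and let
$$q=(h/\bar h-v)hp=vhp-\bar hp+2\eta hp.$$
By (8), the first expression gives $\|\sqrt\eta\,q\|\le2$, and the second gives $\|\Pi q\|\le C$.

Let $\varphi\in\ell_2(\mathbb Z)$ vanish for $k\ge T$, and let $\varphi_{\mathcal I}$ be its restriction to $\mathcal I$. Let $\chi\in\ell_2(\mathbb Z)$ agree with $h\varphi$ on $\mathcal I$. Since $\bar h\varphi=H^\top\varphi_{\mathcal I}$ on $\mathcal I$,
$$\begin{aligned}\langle H^\top\varphi_{\mathcal I},Hp-vH^\top p\rangle&=\langle h\varphi,q\rangle-\langle\bar h\varphi,\Pi(hp-v\bar hp)\rangle\\&=\langle\chi,q\rangle+\langle h\varphi-\chi,\Pi q\rangle-\langle\bar h\varphi,\Pi(hp-v\bar hp)\rangle.\end{aligned}$$
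Using (8) and $\eta\le1$, we obtain
$$|\langle H^\top\varphi_{\mathcal I},Hp-vH^\top p\rangle|\le C\big(\|h\varphi\|+\|\chi/\sqrt\eta\|\big).\tag{10}$$

First take $\varphi=\psi$ and $\chi=1-e^{-it}$. This choice is admissible because $H\psi=\mathbf e_0$. By (7) and Lemma 2.1(i), $|\chi|^2/\eta\le C$. By (9),
$$v\|h\psi\|^2\le\langle\mathbf e_0,H^\top\psi\rangle\le\|h\psi\|.$$
Thus $\|H^\top\psi\|\le\|h\psi\|\le1/v$, and (10) gives the first estimate.

Next let $\zeta$ equal $1$ on $\mathcal I$ and decrease linearly to $0$ over $T$ steps on each side. Let $\varphi$ be $\zeta$ with its entries $k\ge T$ set to zero, and let $\chi=h\zeta$. Summation by parts, once and twice respectively, gives
$$|\varphi(t)|\le\frac{CT}{1+T|t|},\qquad|\zeta(t)|\le\frac{CT}{(1+T|t|)^2}.$$
Since $1/\eta\le C(1+T|t|)$, Lemma 2.1(iii) applies to constant multiples of both $\varphi$ and $\zeta/\sqrt\eta$. The right side of (10) is therefore at most $CT^{1/2-a}=CT^\gamma$. ∎

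## III. ALGORITHM AND GLOBAL CONVERGENCE

The method works in stages of $T$ predictions and one correction. The two problem classes differ only in the parameter
$$\mu=1\ \text{ in the monotone case},\qquad\mu=T^{-\gamma}\ \text{ in the convex case}.\tag{11}$$
The following quantities depend only on $v$, $T$ and $\mu$:
$$\Delta=I-Z,\qquad L=\mu H+(1-\mu)\Delta,\qquad\omega=H^{-1}\mathbf 1,\qquad\Omega=\operatorname{diag}(\omega),$$
$$\ell=H^\top L\omega,\qquad\ell'=L^\top\mathbf 1,\qquad\Lambda=\mathbf 1^\top L\omega,$$
$$\nu=(H^\top-vH)\ell,\qquad\Gamma=\nu^\top\Phi^{-1}\nu+2v\|\ell\|^2.$$
The matrices $H,\Delta,L$ are unit lower triangular and commute. A $T\times T$ matrix acts on a list of $T$ vectors through the list index. Inner products of lists are summed over that index.

**The Inexact ADM with Sampled Corrections**

**Step 0.** Choose the stage length $T$ and the number of stages $J$. Start from $u_0=(x_0,y_0)$ with $s=0$.

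**Step 1.** For $k=0,\dots,T-1$, obtain a prediction $(\tilde x^k,\tilde y^k)$, with undisclosed error $\xi^k$, at the point
$$\begin{aligned}x^k&=x_s-\frac1{\omega_k}\sum_{j<k}(HL)_{kj}\,\omega_j(\tilde x^j-x_s),\\y^k&=y_s-\frac1{\omega_k}\sum_{j<k}(L^{-1}\Delta H)_{kj}\,\omega_j(\tilde y^j-y_s).\end{aligned}\tag{12}$$

**Step 2.** Form $\bar u_s=(\bar x_s,\bar y_s)$, where
$$\bar x_s=\frac1\Lambda\sum_k\omega_k\ell'_k\tilde x^k,\qquad\bar y_s=\frac1\Lambda\sum_k\omega_k\ell_k\tilde y^k.$$
If $s=J-1$, return $\hat u=(\bar u_0+\dots+\bar u_{J-1})/J$.

**Step 3.** Put $g^k=x^k-\tilde x^k$ and $p=H^{-1}\Omega g$. Independently of the past, draw $i\in\mathcal I$ with probability $\ell_i^2/\|\ell\|^2$, and request $\xi^i$. Set
$$\hat D_s=\sum_k\nu_kp_k-\frac{\|\ell\|^2}{\ell_i}\big(\omega_i\xi^i-v(H^\top p)_i\big),\tag{13}$$
$$x_{s+1}=x_s-\hat D_s/\Gamma,\qquad y_{s+1}=y_s-\Lambda(A\bar x_s-b).\tag{14}$$
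Increase $s$ by one and return to Step 1.

**Remark 3.1.** For $T=1$, (14) is the correction (5) with the primal displacement shortened by the factor $1/(1+v)$. For $J=1$, the method is deterministic and uses no correction.

**Remark 3.2.** The computable list $vH^\top p$ is the weighted error that is worst for the analysis. Formula (13) assumes that this error occurred, and samples only the deviation from it. Lemma 3.3 shows that any deviation produces enough extra descent to pay for the sampling variance.

The first lemma shows, among other things, that the method is well defined.

**Lemma 3.1.** We have $\omega>0$, $\ell>0$ and $\ell'\ge0$. The matrix $W=\Omega H^\top L\Omega$ has nonpositive off-diagonal entries, row sums $\omega_i\ell_i$, column sums $\omega_j\ell_j'$ and total sum $\Lambda$. Moreover,
$$\Lambda\ge\mu T,\qquad\Gamma\le C\mu^2T^{2\gamma}.\tag{15}$$

**Proof.** The binomial recursions are
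$$h_0=\psi_0=1,\qquad h_{j+1}=\rho\,\frac{j-a}{j+1}\,h_j,\qquad\psi_{j+1}=\rho\,\frac{j+a}{j+1}\,\psi_j.$$
Hence $h_1\le h_2\le\dots\le0$, with $\sum_{j\ge1}|h_j|=1-T^{-a}<1$, and $\psi$ is nonnegative and nonincreasing. It follows that $H^\top$ maps positive nonincreasing vectors to positive vectors. Now
$$\omega_k=\psi_0+\dots+\psi_k,\qquad L\omega=\mu\mathbf 1+(1-\mu)\psi,\qquad\ell'=\mu H^\top\mathbf 1+(1-\mu)\mathbf e_{T-1}.$$
This proves the signs of $\omega,\ell,\ell'$ and the bound on $\Lambda$. The sums of $W$ follow from $H\omega=\mathbf 1$.

For $i<j$,
$$(H^\top H)_{ij}=h_{j-i}+\sum_{l=1}^{T-1-j}h_{j-i+l}h_l\le h_{j-i}+|h_{j-i}|\sum_{l\ge1}|h_l|\le0.$$
Also $(H^\top\Delta)_{ij}=h_{j-i}-h_{j-i+1}$, where $h_l=0$ for $l<0$ and the second term is absent if $j=T-1$. This is nonpositive for $i\ne j$. Thus $W_{ij}\le0$ for $i\ne j$.

Finally, $\ell=\mu H^\top\mathbf 1+(1-\mu)H^\top\psi$. Lemmas 2.1(iii) and 2.2 give
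$$\|\ell\|+\sqrt{\nu^\top\Phi^{-1}\nu}\le C(1+\mu T^\gamma).$$
Since $\mu T^\gamma\ge1$, the bound on $\Gamma$ follows. ∎

In the monotone case put $\mathcal G(\bar u,u)=(\bar u-u)^\top F(u)$. In the convex case let $\mathcal G$ be the Lagrangian gap
$$\mathcal G(\bar u,u)=\theta(\bar x)-\theta(x)+\bar y^\top(Ax-b)-y^\top(A\bar x-b).$$
In both cases $\mathcal G$ is convex in $\bar u$ and is at least $(\bar u-u)^\top F(u)$.

Within stage $s$, write
$$w^k=g^k-\xi^k,\qquad d^k=y^k-\tilde y^k=A\tilde x^k-b,$$
and define
$$\mathcal B_s(u)=\sum_{i,j}W_{ij}\big\{(w^i)^\top(\tilde x^j-x)+(\tilde y^i-y)^\top d^j\big\}.$$

**Lemma 3.2.** For every $u\in\mathcal U$, $\ \Lambda\,\mathcal G(\bar u_s,u)\le\mathcal B_s(u)$.

**Proof.** Let $f^i=w^i+A^\top\tilde y^i$. The expression in braces equals
$$(f^i)^\top(\tilde x^j-x)+(\tilde y^i)^\top(Ax-b)-y^\top(A\tilde x^j-b).$$
By Lemma 3.1, the last two terms contribute $\Lambda\{\bar y_s^\top(Ax-b)-y^\top(A\bar x_s-b)\}$ to $\mathcal B_s(u)$. The first contributes
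$$\sum_i\omega_i\ell_i\,(f^i)^\top(\tilde x^i-x)+\sum_{i\ne j}|W_{ij}|\,(f^i)^\top(\tilde x^i-\tilde x^j).\tag{16}$$
By (3), replacing each $f^i$ by $f(\tilde x^i)$ does not increase (16).

In the monotone case $W$ is symmetric and $\ell=\ell'$. After the replacement, monotonicity makes the second sum nonnegative and the first at least $\Lambda f(x)^\top(\bar x_s-x)$.

In the convex case, the gradient inequality bounds (16) below by
$$\sum_{i,j}W_{ij}\big(\theta(\tilde x^j)-\theta(x)\big)=\sum_j\omega_j\ell'_j\big(\theta(\tilde x^j)-\theta(x)\big)\ge\Lambda\big(\theta(\bar x_s)-\theta(x)\big).$$
Adding the contributions proves the claim in both cases. ∎

To bound $\mathcal B_s$ from above, put
$$z=\Omega\xi-vH^\top p,\qquad\Psi_s=\langle p,\Phi p\rangle+\frac{\|z\|^2}{2v},\qquad D_s=\sum_k\omega_k\ell_kw^k.$$
Let $\mathbb E_s$ denote expectation over the index drawn in stage $s$, given everything before that draw.

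**Lemma 3.3.** We have $\mathbb E_s\hat D_s=D_s$ and $\mathbb E_s\|\hat D_s\|^2\le\Gamma\Psi_s$. For every $u$,
$$\mathcal B_s(u)\le D_s^\top(x_s-x)-\Psi_s+\tfrac12\|y_s-y\|^2-\tfrac12\|y_{s+1}-y\|^2-\tfrac12\|L\Omega d\|^2.\tag{17}$$

**Proof.** Since $\Omega w=Hp-vH^\top p-z$, we have
$$D_s=\sum_k\nu_kp_k-\sum_k\ell_kz_k.$$
The sampled vector $\|\ell\|^2z_i/\ell_i$ in (13) has mean $\sum_k\ell_kz_k$ and second moment $\|\ell\|^2\|z\|^2$. Thus $\hat D_s$ is unbiased. The Minkowski and Cauchy–Schwarz inequalities give
$$(\mathbb E_s\|\hat D_s\|^2)^{1/2}\le\sqrt{\nu^\top\Phi^{-1}\nu}\sqrt{\langle p,\Phi p\rangle}+\|\ell\|\|z\|\le\sqrt{\Gamma\Psi_s}.$$

In matrix form, (12) reads
$$L\Omega(\tilde x-x_s)=-p,\qquad H\Omega(\tilde y-y_s)=-\Delta^{-1}L\Omega d.\tag{18}$$
The primal part of $\mathcal B_s(u)$ is therefore
$$\langle\Omega w,H^\top L\Omega(\tilde x-x)\rangle=D_s^\top(x_s-x)-\langle\Omega w,H^\top p\rangle.$$
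By (4), $\|z+vH^\top p\|^2\le v^2\|Hp\|^2$. Expanding the square gives
$$-\langle z,H^\top p\rangle\ge\frac{\|z\|^2}{2v}+\frac v2\|H^\top p\|^2-\frac v2\|Hp\|^2.$$
Consequently $\langle\Omega w,H^\top p\rangle\ge\Psi_s$.

For the dual part, let $q=L\Omega d$ and $Y_k=y_s-\sum_{j\le k}q_j$. Then $Y_{-1}=y_s$, and
$$Y_{T-1}=y_s-\sum_j\omega_j\ell'_jd^j=y_{s+1}.$$
By (18) and $H\omega=\mathbf 1$, the dual part of $\mathcal B_s(u)$ is
$$\langle H\Omega(\tilde y-y),q\rangle=\sum_k(Y_k-y)^\top(Y_{k-1}-Y_k).$$
This sum equals the last three terms of (17). ∎

**Theorem 3.1.** Assume (A1) and (A2), and let $0\le M<N$. With $J=M+1$ and $T=\lfloor N/(M+1)\rfloor$, the method above is an $(N,M)$-method. For every solver,
$$\mathbb E\operatorname{Gap}(\hat u)\le C\,\frac{R^2}N\Big(\frac N{M+1}\Big)^{\kappa},$$
where $\kappa=2\gamma$ in the monotone case and $\kappa=\gamma$ in the convex case. In the convex case, the same bound holds for the Lagrangian gap on the same ball.

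**Proof.** The method makes $JT\le N$ predictions and $J-1=M$ corrections. For the analysis only, execute Step 3 in the last stage as well. All random variables take finitely many values.

Let $V_s(u)=\frac\Gamma2\|x_s-x\|^2+\frac12\|y_s-y\|^2$ and $E_s=D_s-\hat D_s$. Lemmas 3.2 and 3.3, together with (14), give
$$\Lambda\mathcal G(\bar u_s,u)\le V_s(u)-V_{s+1}(u)+E_s^\top(x_s-x)+\frac{\|\hat D_s\|^2}{2\Gamma}-\Psi_s-\tf12\|L\Omega d\|^2.\tag{19}$$
Sum over $s$, and apply Young's inequality to $(\sum_sE_s)^\top(x_0-x)$. This yields
$$J\Lambda\,\mathcal G(\hat u,u)\le\Gamma\|x_0-x\|^2+\tfrac12\|y_0-y\|^2+\mathcal N,$$
where
$$\mathcal N=\sum_s\Big\{E_s^\top(x_s-x_0)+\frac{\|\hat D_s\|^2}{2\Gamma}-\Psi_s\Big\}+\frac1{2\Gamma}\Big\|\sum_sE_s\Big\|^2$$
does not depend on $u$.

The $E_s$ are martingale differences, and $\mathbb E_s\|E_s\|^2\le\mathbb E_s\|\hat D_s\|^2\le\Gamma\Psi_s$. Hence $\mathbb E\mathcal N\le0$. Take the supremum over the ball, then expectations, and use (15):
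$$\mathbb E\sup_u\mathcal G(\hat u,u)\le\frac{(\Gamma+1)R^2}{J\Lambda}\le C\,\frac{\mu T^{2\gamma}R^2}{JT}.$$
Finally, $JT\ge N/2$ and $\mu T^{2\gamma}=T^\kappa$. ∎

Thinning the corrections also preserves, almost surely, the convergence of iterates proved in [1].

**Theorem 3.2.** Assume (A1) and (A2), fix any $T\ge1$, and run the stages indefinitely. For every solver, $u_s=(x_s,y_s)$ converges almost surely to a solution of VI$(F,\mathcal U)$.

**Proof.** For a solution $u^*$ we have $\mathcal G(\bar u_s,u^*)\ge0$, so (19) gives
$$\mathbb E_sV_{s+1}(u^*)\le V_s(u^*)-\tfrac12\Psi_s-\tfrac12\|L\Omega d\|^2.$$
Thus, almost surely, $V_s(u^*)$ converges and both subtracted terms tend to zero. Apply this to a countable dense set of solutions. By the triangle inequality, $V_s(u^*)$ then converges for all solutions simultaneously, almost surely.

Since $\Phi$ is positive definite, the lists $p,g,\xi,d$ tend to zero. The first prediction of stage $s$ is made at $u_s$. Passing to the limit in (2) and (3) shows that every cluster point $u^\infty$ of the bounded sequence $(u_s)$ is a solution. Then $V_s(u^\infty)$ converges and has a subsequence tending to zero. Hence $u_s\to u^\infty$. ∎

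## IV. WORST-CASE EXAMPLES

All examples have the same visible form:
$$x=(x_1,x_2),\qquad\mathcal X=\mathbb R^n,\qquad Ax=x_2,\qquad b=0,\qquad u_0=0.\tag{20}$$
In this section, $x_1,x_2,y$ denote three blocks of equal size. Given $0\le M<N$, set
$$T=\lceil N/(M+1)\rceil,\qquad K=2(M+1)T,\qquad\sigma=\sqrt{1-v^2}=\cos\pi\gamma,$$
and define $\mu$ by (11). Then $N+MT<K\le4N$.

Index $\mathbb R^K$ by $1,\dots,K$, and let $\mathcal V_k$ consist of the vectors that vanish after coordinate $k$. Let $B$ be the block diagonal matrix with $2(M+1)$ blocks $H_{-\gamma}$. Both $B^\top$ and $B^{-\top}$ preserve $\mathcal V_k$, while $B\mathcal V_k\subseteq\mathcal V_{k+T}$. We have
$$(B^\top)_{j,j+1}=-(B^{-\top})_{j,j+1}=:\tau_j\in[0,\tfrac12),$$
and we put $\tau_K=0$.

Lemma 2.1(ii), with $\alpha=-\gamma$, gives $2\langle B\zeta,B^\top\zeta\rangle\ge\sigma(\|B\zeta\|^2+\|B^\top\zeta\|^2)$. Therefore
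$$\|(B^\top-\sigma B)\zeta\|\le v\|B^\top\zeta\|\qquad\forall\zeta\in\mathbb R^K.\tag{21}$$
A solver can thus substitute $B^\top$, which exposes no new coordinates, for $\sigma B$.

**Lemma 4.1.** In each of the two cases there are a problem of the form (20) on $(\mathbb R^K)^3$ with affine $f$, a solution $u^*$, an affine solver and a point $u^\sharp$ with the following properties.

(a) The query $u^*$ has prediction $u^*$ and error zero. A query in $\mathcal V_k^3$ has its prediction in $\mathcal V_{k+1}^3$ and its error in $\mathcal V_{k+1+T}^2$.

(b) $\|u^*\|^2+\|u^\sharp\|^2\le CKT^{-2\gamma}$.

(c) $(u-u^\sharp)^\top F(u^\sharp)\ge\sigma\mu$ for all $u\in\mathcal V_{K-1}^3$.

**Proof.** For $p=(p_0,\dots,p_K)$, define $p^\pm\in\mathbb R^K$ by $p_j^\pm=p_j\pm p_{j-1}$. Then
$$\langle p^+,q^-\rangle+\langle p^-,q^+\rangle=2(p_Kq_K-p_0q_0).\tag{22}$$
Every vector in $\mathbb R^K$ is $B^{-\top}p^+$ for exactly one $p$ with $p_0=1$. Define an affine map $\phi$ by
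$$\phi(B^{-\top}p^+)=p^-\qquad(p_0=1).$$
In both examples $u^*=(2B^{-\top}\mathbf 1,0,0)$, corresponding to $p=\mathbf 1$. Lemma 2.1(iii) gives $\|u^*\|^2\le CKT^{-2\gamma}$. Note also that the last coordinate of $x_1^*$ is $2$.

*The monotone example.* Let $f(x)=(\sigma B\phi(x_1),0)$. For two points with parameters $p$ and $p'$, (22) gives
$$(x-x')^\top(f(x)-f(x'))=\sigma(p_K-p'_K)^2\ge0.$$
On a query $(x_1,x_2,y)$, the solver finds $p$ with $p_0=1$ and
$$B^{-\top}p^++B^\top p^-=x_1.\tag{23}$$
It returns
$$\tilde x=\big(B^{-\top}p^+,\ (x_2+y)/2\big),\qquad\tilde y=y-\tilde x_2,\qquad\xi=\big((B^\top-\sigma B)p^-,\ 0\big).$$
The expression in braces in (3) vanishes, and (4) follows from (21).

The left side of row $j$ of (23) is $2(1-\tau_j)p_j$ plus a linear combination of the $p_l$ with $l>j$. Hence (23) has a unique solution, and $x_1\in\mathcal V_k$ forces $p_j=0$ for $j>k$. This proves (a).

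Take $p=(1,\dots,1,0)$ and $u^\sharp=(B^{-\top}p^+,0,0)$. Then
$$x_1^\sharp=x_1^*-B^{-\top}\mathbf e_K,\qquad F(u^\sharp)=(-\sigma\mathbf e_K,0,0).$$
Since $\|B^{-\top}\mathbf e_K\|\le2$ and $KT^{-2\gamma}\ge1$, (b) holds. The last coordinate of $x_1^\sharp$ is $1$, which gives (c).

*The convex example.* For $\varepsilon>0$, put
$$\lambda=\sqrt{\sigma(1+2\varepsilon)/2},\qquad\theta(x)=\frac1{2\varepsilon}\|x_2-\lambda\phi(x_1)\|^2.$$
Let $\phi'$ be the linear part of $\phi$. By (22), $(\phi')^\top q^+=-Bq^-$ whenever $q_K=0$. So, for $p_0=1$ and $q_K=0$,
$$\tilde x=\Big(B^{-\top}p^+,\ \lambda p^-+\frac{\varepsilon\sigma}\lambda q^+\Big)\quad\Longrightarrow\quad\nabla\theta(\tilde x)=\Big(\sigma Bq^-,\ \frac\sigma\lambda q^+\Big).\tag{24}$$
The solver finds such $p,q$ with
$$B^{-\top}p^++B^\top q^-=x_1,\qquad p^-+q^+=\frac{x_2+y}{2\lambda}.\tag{25}$$
It returns $\tilde x$ from (24), together with $\tilde y=y-\tilde x_2$ and $\xi=((B^\top-\sigma B)q^-,0)$. By (25) and the choice of $\lambda$, the expression in braces in (3) vanishes. Again (4) follows from (21).

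To solve (25), put $s_j=p_j+q_j$ and $t_j=p_j-q_j$. The left sides of the two rows numbered $j$ are
$$(1-\tau_j)s_j+t_{j-1}+(\text{a linear combination of }p_l,q_l,\ l>j),\qquad s_j-t_{j-1}.$$
For $j=K,\dots,1$, these rows determine $s_j$ and $t_{j-1}$. We recover $p_j,q_j$ from $s_j,t_j$, using $q_K=0$ and $p_0=1$ at the two ends. Thus the solution is unique, and a query in $\mathcal V_k^3$ forces $p_j=q_j=0$ for $j>k$. This proves (a).

Finally take $q=\mu(1,\dots,1,0)$, and determine $p$ by $p_0=1$ and $p^-=-\varepsilon\sigma\lambda^{-2}q^+$. Let
$$u^\sharp=\big(B^{-\top}p^+,\ 0,\ (\sigma/\lambda)q^+\big).$$
By (24), $F(u^\sharp)=(-\sigma\mu\mathbf e_K,0,0)$. Also $\|y^\sharp\|^2\le8K\mu^2=8KT^{-2\gamma}$, and $x_1^\sharp\to x_1^*$ as $\varepsilon\to0$. Choose $\varepsilon$ so that $\|x_1^\sharp-x_1^*\|\le1$. Then (b) and (c) hold. ∎

In these examples a prediction exposes at most one new coordinate, and a correction at most $T$. A random rotation makes this restriction binding on every method.

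**Theorem 4.1.** Let $0\le M<N$. Let $\kappa=2\gamma$ in the monotone case and $\kappa=\gamma$ in the convex case. For every $(N,M)$-method, possibly randomized, there are a problem in the corresponding class, with affine $f$ and dimension $n=O(N^3)$, and an affine solver such that
$$\mathbb E\operatorname{Gap}(\hat u)\ge c\,\frac{R^2}N\Big(\frac N{M+1}\Big)^\kappa.$$

**Proof.** Replacing $f(x)$ by $tf(x/t)$ multiplies distances by $t$ and gaps by $t^2$. We may therefore take $R=2\max\{\|u^*\|,\|u^\sharp\|\}$, with the points of Lemma 4.1.

*Copies and rotation.* Let $P=6K(N+1)$. Let $\mathcal H=\mathbb R^K\otimes\mathbb R^P$ be the space of $K\times P$ matrices, and let $e$ be the first unit vector of $\mathbb R^P$.

Form the direct sum of $P$ problems, one for each column. The first is the problem of Lemma 4.1, and the others are its translate with solution zero. The sum is a problem on $\mathcal H^3$ in the same class, with solution $u^*\otimes e$. Denote its mapping by $\mathbf F$. The solver acts on each column separately. It satisfies (4) because squared norms add.

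Apply a uniformly random orthogonal map $Q$ of $\mathcal H$ to each of the three blocks, transporting both problem and solver. The data (20) are unchanged. It suffices to bound the gap on average over $Q$, with the method's random seed fixed.

*Revealing the rotation.* The method submits at most $3(N+1)$ vectors of $\mathcal H$, namely the blocks of its queries and of its output. We reveal $Q$ only when it is needed. Suppose it has been revealed on a subspace $\mathcal H'$, initially zero. Conditional on the past, it is uniform among the orthogonal extensions of that restriction.

If the $j$th submitted vector has a nonzero component orthogonal to $Q\mathcal H'$, the preimage of that component has a uniformly random direction in $(\mathcal H')^\perp$. Generate this direction by projecting a fresh standard Gaussian matrix $G_j$ onto $(\mathcal H')^\perp$, and add it to $\mathcal H'$.

When a block of a prediction or of an error is disclosed, its preimage is already determined. Add this preimage to $\mathcal H'$, and draw the image of its new component in a uniformly random direction orthogonal to the old $Q\mathcal H'$. Both operations preserve the conditional distribution just described. Completing $Q$ uniformly at the end therefore gives the correct joint law of $Q$ and the run.

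*The reachable space.* Let $\mathcal R\subseteq\mathbb R^P$ be the span of the rows of all the independent matrices $G_1,\dots,G_{3(N+1)}$, whether used or not. Put
$$\mathcal H_k=\mathcal V_k\otimes e+\mathbb R^K\otimes\mathcal R.$$
Every $G_j$ lies in $\mathcal H_0$, so submitting a vector preserves the inclusion $\mathcal H'\subseteq\mathcal H_k$. The linear part of the solver is the same on every column, so it maps blocks in $\mathbb R^K\otimes\mathcal R$ to blocks in that space.

By Lemma 4.1(a), a prediction therefore increases $k$ by at most one, and a correction increases it by at most $T$. Since $N+MT<K$, the preimage of the output has the form
$$\hat{\mathbf u}=u\otimes e+\mathbf u',\qquad u\in\mathcal V_{K-1}^3,\quad\mathbf u'\in(\mathbb R^K\otimes\mathcal R)^3.$$

*A test point.* Let $e'$ be the orthogonal projection of $e$ onto $\mathcal R^\perp$. The law of $\mathcal R$ is rotation invariant and $\dim\mathcal R\le P/2$, so $\mathbb E\|e'\|^2\ge1/2$. The point
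$$\mathbf u^\sharp=u^\sharp\otimes e'+u^*\otimes(e-e')$$
has norm at most $R$, and $\mathbf F(\mathbf u^\sharp)=F(u^\sharp)\otimes e'$. By Lemma 4.1(c),
$$\operatorname{Gap}(\hat u)\ge\langle\hat{\mathbf u}-\mathbf u^\sharp,\mathbf F(\mathbf u^\sharp)\rangle=\|e'\|^2(u-u^\sharp)^\top F(u^\sharp)\ge\sigma\mu\|e'\|^2.$$
Taking expectations and using Lemma 4.1(b), we obtain
$$\mathbb E\operatorname{Gap}(\hat u)\ge\frac{\sigma\mu}2\ge c\,\frac{\mu T^{2\gamma}}K\,R^2.$$
The claim follows from $K\le4N$, $\mu T^{2\gamma}=T^\kappa$ and $T\ge N/(M+1)$. ∎

Theorems 3.1 and 4.1 together prove (6). Table I illustrates the result.

TABLE I
OPTIMAL ORDER OF THE EXPECTED GAP FOR $v=1/2$

| Corrections $M$ | Monotone case | Convex case |
|---|---|---|
| $0$ | $N^{-2/3}$ | $N^{-5/6}$ |
| $\Theta(\sqrt N)$ | $N^{-5/6}$ | $N^{-11/12}$ |
| $\Theta(N)$ | $N^{-1}$ | $N^{-1}$ |

## V. CONCLUSION

When the mapping is accessible only through a solver obeying (2)–(4), correcting once in every $T$ predictions costs a factor of exact order $T^{(2/\pi)\arcsin v}$ in the worst-case expected gap. For convex programs it costs the square root of that factor. One method attains both orders through the choice of $\mu$, and for fixed $T$ its stage iterates converge almost surely.

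The lower bounds use dimensions and Lipschitz constants that grow with $N$. They do not apply to methods that can also evaluate $f$ freely. We have not determined whether deterministic methods attain (6) for intermediate values of $M$.
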